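# A Two-Bit Proof of the Variance Bound for Inference using Random Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main guarantee of Zhu & Ermon (2015): adding sparse, soft parity factors to a graphical model yields an unbiased estimator of its partition function, with an explicit variance bound. The proof flips two bits of a random factor. Flipping the parity bit gives the mean, and flipping one coefficient gives the variance bound. The collision formula in terms of Hamming distance, which underlies the usual analysis of sparse hashing, is not needed. We recover the original constants for all parameter values, and the same argument gives a slightly sharper bound under weaker assumptions.

## 1. Introduction

Random parity constraints are a standard tool for counting and probabilistic inference (Valiant & Vazirani, 1986; Ermon et al., 2014). Dense constraints select configurations pairwise independently, which makes them easy to analyze. Sparse constraints are easier for inference algorithms to handle, but they introduce correlations. Zhu & Ermon (2015) use constraints that are both sparse and *soft*: a violation multiplies the weight of a configuration by $p\in[0,1]$. Their main theoretical result, Proposition 6, states that the resulting estimator of the partition function is unbiased and bounds its variance.

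In this paper, we prove that result without computing the correlations. After rescaling, a soft factor equals one plus a multiple of a random sign. Two distinct configurations differ in some variable, and the coefficient of that variable alone gives them opposite signs often enough. The other coefficients can be held fixed.

The closest earlier arguments are the second-moment analyses of hard sparse constraints (Ermon et al., 2014; Boreale & Gorla, 2019; Meel & Akshay, 2020), which we recall in Section 2.2. Zhu and Ermon defer their own proof to an appendix that was not available to us, so our comparison is with these analyses.

Both of our ingredients are classical. Writing parities as signs is the starting point of Boolean Fourier analysis (O'Donnell, 2014), which Achim et al. (2016) applied to hashing-based inference. Fixing all coefficients but one is the usual argument for *dense* parity hashing (see Achlioptas & Theodoropoulos, 2017, Section 3). For biased coefficients, it is the hyperplane case of what random matrix theorists call Odlyzko's lemma (Odlyzko, 1988; Maples, 2010). Our contribution is the observation that these two steps suffice for the sparse, soft estimator, with no loss in the constants.

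## 2. Problem Setup

A graphical model on $n$ binary variables defines a weight function $w:\{0,1\}^n\to[0,\infty)$, not identically zero. We write

$$
Z=\sum_x w(x),\qquad Q=\sum_x w(x)^2 .
$$

Here $Z$ is the partition function, and $Q\le Z^2$ because the weights are nonnegative. We assume nothing else about $w$. Other finite domains are covered by encoding values in binary and giving unused codes weight zero.

### 2.1. Random Parity Factors

Fix a density $f\in(0,\frac12)$ and a smoothness parameter $p\in[0,1]$. Draw independent bits $a_1,\dots,a_n\sim\text{Bernoulli}(f)$ and $b\sim\text{Bernoulli}(\frac12)$. They define the factor

$$
\phi(x)=\begin{cases}1&\text{if } a\cdot x\equiv b\pmod 2,\\ p&\text{otherwise.}\end{cases}
$$

The method of Zhu & Ermon (2015) runs $M$ trials and adds $m$ such factors to the model in each, with all $Mm$ factors independent. The partition function in trial $k$ and the resulting estimator are

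$$
Z^{(k)}=\sum_x w(x)\prod_{i=1}^m\phi_i^{(k)}(x),
\qquad
\widehat Z=\frac1M\sum_{k=1}^M\Big(\frac{2}{1+p}\Big)^m Z^{(k)} .
$$

### 2.2. Collision Probabilities

The usual analysis of this hash family starts from an exact formula. If $x$ and $y$ are at Hamming distance $d$, then

$$
\mathbb P[a\cdot x\equiv a\cdot y\equiv b]=\frac{1+(1-2f)^d}{4}. \tag{1}
$$

See Ermon et al. (2014), or Meel & Akshay (2020, Lemma 13), for equivalent forms. Boreale & Gorla (2019, Lemma 3.1) derive it by splitting the supports of $x$ and $y$ into three sets, enumerating their parities, and quoting the probability that a binomial variable is even. A quicker standard derivation factors a Fourier character over the $d$ coordinates.

To reach the variance bound by this route, one proves (1), converts it into a second moment for soft factors, and maximizes over $d\ge1$. The proof below does not use (1), and involves neither a distance parameter nor a maximization.

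## 3. Analyzing Random Projections with Two Bit Flips

### 3.1. Estimating the Partition Function

The following is Proposition 6 of Zhu & Ermon (2015). The case $p=0$ contains their Proposition 3.

**Proposition 1.** *Let $M\ge1$, $m\ge1$, $f\in(0,\frac12)$ and $p\in[0,1]$, and set*

$$
\alpha=\frac{2(1+p^2)}{(1+p)^2},\qquad
\beta=\frac{4\big(p+\frac12(1-f)(1-p)^2\big)}{(1+p)^2}.
$$

*For every weight function $w$, we have $\mathbb E[\widehat Z]=Z$ and*

$$
\operatorname{Var}[\widehat Z]\;\le\;\frac{\beta^mZ^2+\alpha^mQ-Z^2}{M}\;\le\;\frac{2\alpha^mZ^2}{M}. \tag{2}
$$

*Proof.* Put $\theta=\frac{1-p}{1+p}\in[0,1]$. Since $1-\theta^2=\frac{4p}{(1+p)^2}$, the constants are $\alpha=1+\theta^2$ and $\beta=1+(1-2f)\theta^2$. A rescaled factor is

$$
\frac{2}{1+p}\,\phi(x)=1+\theta s(x),\qquad\text{where } s(x)=(-1)^{a\cdot x+b}.
$$

*First flip.* Flipping the fair bit $b$ negates $s(x)$, so $\mathbb E[s(x)]=0$.

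*Second flip.* If $x\ne y$, choose $j$ with $x_j\ne y_j$. Flipping $a_j$ negates $s(x)s(y)$. Thus, whatever the other bits are, one value of $a_j$ makes this product $-1$, and that value has probability at least $f$. Hence $\mathbb E[s(x)s(y)]\le1-2f$.

Let $Y(x)$ be the product of the $m$ rescaled factors in one trial. These factors are independent, so the first flip gives

$$
\mathbb E[Y(x)]=1,\qquad
\mathbb E[Y(x)Y(y)]=\big(1+\theta^2\,\mathbb E[s(x)s(y)]\big)^m. \tag{3}
$$

The base of this power equals $\alpha$ when $x=y$. By the second flip, it lies in $[0,\beta]$ when $x\ne y$. Now $\widehat Z$ is the average of $M$ independent copies of $\sum_x w(x)Y(x)$. Therefore $\mathbb E[\widehat Z]=Z$ and

$$
M\operatorname{Var}[\widehat Z]
=\sum_{x,y}w(x)w(y)\,\mathbb E[Y(x)Y(y)]-Z^2
\;\le\;\alpha^mQ+\beta^m(Z^2-Q)-Z^2. \tag{4}
$$

Dropping $-\beta^mQ$ gives the first inequality in (2). The second follows from $\beta\le\alpha$ and $Q\le Z^2$. $\square$

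This completes the proof of the main result. The rest of the section records consequences.

### 3.2. Bounds from Approximate Inference

Let $\widetilde Z$ be obtained from $\widehat Z$ by replacing each $Z^{(k)}$ with the output of an approximate inference algorithm. Propositions 4 and 5 of Zhu & Ermon (2015) follow from unbiasedness, as in their paper. If the algorithm returns lower bounds, then $\widetilde Z\le\widehat Z$. Hence $\mathbb E[\widetilde Z]\le Z$, and Markov's inequality gives

$$
\mathbb P[\widetilde Z>cZ]\le\mathbb P[\widehat Z>cZ]\le 1/c\qquad\text{for every } c>0.
$$

If it returns upper bounds, then $\widetilde Z\ge\widehat Z$, and so $\mathbb E[\widetilde Z]\ge Z$.

### 3.3. Discussion of Tightness and Assumptions

Inequality (4) is slightly stronger than (2), and it removes the factor $2$ from the final bound.

**Proposition 2.** *In the setting of Proposition 1,*

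$$
\operatorname{Var}[\widehat Z]\le\frac{(\alpha^m-1)Z^2}{M}. \tag{5}
$$

*Equality holds in (5) if $w$ is supported on one configuration. Equality holds in (4) if $w$ is supported on two configurations that differ in one variable.*

*Proof.* Since $s(x)s(y)=\pm1$, equation (3) gives $\mathbb E[Y(x)Y(y)]\le\alpha^m$, with equality when $x=y$. Summing against $w(x)w(y)$ proves (5) and its equality case. If $x$ and $y$ differ only in variable $j$, then $s(x)s(y)=(-1)^{a_j}$ has mean exactly $1-2f$. This gives equality in (4). $\square$

For hard constraints, (5) reads $(2^m-1)Z^2/M$. For $p=\frac12$ it reads $\big((10/9)^m-1\big)Z^2/M$. With $m=20$, the latter is about $7.23\,Z^2/M$, compared with about $16.45\,Z^2/M$ from the last expression in (2).

The proof also needs less independence than (1) does. The second flip only requires

$$
f\le\mathbb P\big[a_j=1\mid (a_t)_{t\ne j}\big]\le1-f\qquad\text{for every } j.
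$$

Under this condition, (2) and (4) hold even if the coefficients within a factor are dependent or have different densities. The factors must still be i.i.d., with $b$ fair and independent of $a$. In this generality, collision probabilities need not be functions of Hamming distance. What we give up is an exact value for the variance, which (1) provides when the coefficients are i.i.d.

Unbiasedness and (5) use only the first flip, so they hold for *every* distribution of $a$. In particular, they cover the constraints of fixed length $l$ used in the experiments of Zhu & Ermon (2015).

The first bound in (2) does not extend to that variant by setting $f=l/n$. To see this, take an even $l$ with $0<l<n/2$, and put weight $\frac12$ on each of $0^n$ and $1^n$. These configurations always receive the same sign, so $M\operatorname{Var}[\widehat Z]=\alpha^m-1$. For $p<1$ and large $m$, this exceeds $\beta^m+\frac12\alpha^m-1$.

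### 3.4. Estimating Marginal Probabilities

Let $E\subseteq\{0,1\}^n$ be an event, such as $\{x:x_1=1\}$, with probability $\mu=\sum_{x\in E}w(x)/Z$. Define $\widehat Z_E$ like $\widehat Z$, using the same random factors but summing only over $E$. Averaging the perturbed marginals with weights $Z^{(k)}$ gives the estimator

$$
T_M=\widehat Z_E/\widehat Z\in[0,1].
$$

If $\widehat Z=0$, which can happen when $p=0$, we set $T_M=\frac12$.

Proposition 7 of Zhu & Ermon (2015) states that $T_M$ is asymptotically unbiased. An explicit bound follows from the classical covariance identity for ratio estimators (Hartley & Ross, 1954). Agapiou et al. (2017) use a related argument to obtain a faster rate for importance sampling.

**Proposition 3.** *In the setting of Proposition 1,*

$$
\big|\mathbb E[T_M]-\mu\big|\le\frac12\sqrt{\frac{\alpha^m-1}{M}}.
$$

*In particular, the bias tends to zero as $M\to\infty$.*

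*Proof.* We always have $T_M\widehat Z=\widehat Z_E$. By (3), $\mathbb E[\widehat Z_E]=\mu Z$ and $\mathbb E[\widehat Z]=Z$. Hence

$$
\mathbb E[T_M]-\mu=\mathbb E\Big[\big(T_M-\tfrac12\big)\big(1-\widehat Z/Z\big)\Big].
$$

The first factor has absolute value at most $\frac12$. By (5), the second has mean square at most $(\alpha^m-1)/M$. The Cauchy–Schwarz inequality gives the claim. $\square$

## 4. Conclusion

We proved the mean and variance guarantee of Zhu & Ermon (2015) by flipping the parity bit and one coefficient of a random factor. The argument uses no external result about hash functions and recovers the original constants. It also yields a bound that is attained, and it separates the guarantees that need only a fair parity bit from those that depend on how the variables are chosen.
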